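# All-or-Nothing Recovery for Random Intersection Graph Matching with Noisy Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Austern showed that a two-layer graph neural network can match two subsampled copies of a random intersection graph with noisy vertex features. We determine when this matching can be found by any method. Suppose that each of $n$ vertices holds about $s$ of $d$ attributes, the parent graph has average degree about $m$, edges are kept with probability $q$, and the feature noise has variance $\sigma^2$. When $s$ and $d/s^2$ grow polynomially, $d\le n^{3/4}$, and $\sigma^2$ exceeds an explicit multiple of $1/\log n$, there is a sharp threshold at
$$\varrho\Big(\frac{2qm}{s}\Big)=\frac{\log(d/s)-\sigma^{-2}}{\log(d/s^2)}.$$
Here $\varrho(\theta)$ is the limiting density of the densest subgraph of an Erdős–Rényi graph of average degree $\theta$. Above the threshold every vertex can be matched. Below it, every estimator matches only $O(n/\log n)$ vertices in expectation. At the threshold the two graphs have $o(n)$ edges in common, and for constant noise they are sparser, by a factor of order $s$, than the neural network requires.

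## 1 INTRODUCTION

Two networks on the same population can be aligned for two different reasons. They may contain the same links, or their links may be different but caused by the same hidden attributes. Most sharp results on graph matching concern the first reason. Methods that learn vertex embeddings, such as graph neural networks (GNNs), are designed to exploit the second.

Liu and Austern [2025] proposed a model in which the second mechanism can be studied. Vertices carry sparse binary features and are joined when their features overlap. One observes two subsampled copies of this graph, each with noisy features. They proved that a two-layer GNN recovers the correspondence if
$$\min\Big\{s,\ \frac{qm}{s},\ \frac{qm}{\sigma^2s^2}\Big\}\gg\log n+\log d, \tag{1}$$
and that the last term is nearly tight for their network.

This describes one algorithm, and leaves open the limits of the problem itself. How many edges does any method need? How much are the features worth? Is there a range in which only some of the vertices can be matched? The last question is among the open problems of their paper. We answer all three for the classical intersection graph, in which one shared attribute creates an edge.

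### 1.1 Contributions

1. We construct an estimator that recovers the matching perfectly once $qm/s$ exceeds a constant $\lambda_*$. It needs neither common edges nor informative features.
2. We prove that below the same constant no estimator matches a positive fraction of the vertices. The transition is therefore sharp, with no phase of partial recovery.
3. We find how $\lambda_*$ depends on the noise. Features do not move the threshold when $\sigma^2\gg1/\log n$, and they lower it continuously at the scale $\sigma^2\asymp1/\log n$.

### 1.2 Limitations

1. We treat the intersection threshold $t=1$ of Liu and Austern, with $s$, $d/s^2$ and $n/d$ growing polynomially.
2. The impossibility result excludes the range $s\sqrt n<d<s^3$, which is empty when $d\le n^{3/4}$. A constant-factor window of noise levels of order $1/\log n$ is also left open.
3. The estimator takes exponential time. It is a benchmark for algorithms, and we report no experiments.

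### 1.3 Related work

For correlated Erdős–Rényi graphs, recovery thresholds were established by Cullina and Kiyavash [2016], Wu et al. [2022], Ding and Du [2023] and Du [2025]. The idea that densest subgraphs determine a matching threshold is due to Ding and Du, who built on Anantharam and Salez [2016]. Their dense subgraph consists of common edges, and it yields partial recovery. Ours lie in the *union* of the two graphs, one for each attribute, and together they yield perfect recovery.

Rácz and Sridhar [2023] and Vassaux [2026] study matching in inhomogeneous graphs. Rácz and Sridhar [2021] match two block models through their common edges and then find communities in the union. In our regime common edges are too rare for this, and we find the communities and the matching together. Thresholds with vertex features that are independent of the edges appear in Yang and Chung [2024] and Yarandi and Ganassali [2026].

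For latent geometry, Wang et al. [2022] consider complete weighted graphs. Huang et al. [2026a,b] study dense spherical geometric graphs with correlated latent points. They locate the information-theoretic threshold up to a constant factor and ask whether it is sharp. Their model differs from ours, and that question remains open. Work on a single intersection graph includes testing against Erdős–Rényi graphs [Brennan et al., 2020] and recovering the cliques [Göbel et al., 2025].

Our converse is an entropic form of the truncated second moment method, as used for all-or-nothing results by Reeves et al. [2019] and Wu et al. [2022]. Posterior sampling and leave-one-out arguments are standard devices.

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The subgraph of $G$ induced on $U$ is $G[U]$, and $\mathcal G(N,r)$ is the Erdős–Rényi law. Mutual information and relative entropy are $I$ and $\mathrm{KL}$, in nats. The positive constants $c,C$ may change between lines and may depend on any quantity held fixed as $n\to\infty$. All inequalities are for large $n$.

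## 2 PROBLEM DEFINITION

**Definition 1** (Random intersection graph). Let $\mathbf X\in\{0,1\}^{n\times d}$ have independent $\mathrm{Bern}(s/d)$ entries $x_i(a)$. The graph $G_0=([n],E_0)$ joins $i\ne j$ when $\langle\mathbf x_i,\mathbf x_j\rangle\ge1$. We put $m=ns^2/d$.

**Definition 2** (Noisy and incomplete copies). A copy of $G_0$ keeps each edge independently with probability $q$. It comes with the features $\mathbf y_i=\mathbf x_i+\boldsymbol\varepsilon_i$, where the $\boldsymbol\varepsilon_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ are independent.

We observe two copies $(G,\mathbf Y)$ and $(G',\mathbf Y')$ that are independent given $\mathbf X$. The second is relabeled by a uniformly random permutation $\pi^*$, which we wish to estimate. The parameters are known. Throughout the paper,
$$s=n^{\alpha+o(1)},\qquad d=n^{\beta+o(1)},\qquad \sigma^{-2}=(\gamma+o(1))\log n,$$
where the constants satisfy
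$$0<2\alpha<\beta<1,\qquad 0\le2\gamma<\min\{\alpha,\ \beta-2\alpha\}. \tag{2}$$
The average degree of $G_0$ is then $(1+o(1))m$. The case $\gamma=0$ includes every constant or growing noise level.

## 3 MAIN RESULTS

The threshold is expressed through the following function.

**Proposition 1** (Anantharam and Salez [2016]; see Ding and Du [2023, Proposition 1.2]). *There is a continuous, strictly increasing, unbounded function $\varrho:[1,\infty)\to[1,\infty)$ with $\varrho(1)=1$ such that, for each $\theta\ge1$, the largest edge-to-vertex ratio among subgraphs of $\mathcal G(N,\theta/N)$ converges in probability to $\varrho(\theta)$.*

We set $\varrho=1$ on $(0,1)$ and define
$$\rho_*=\lim_{n\to\infty}\frac{\log(d/s)-\sigma^{-2}}{\log(d/s^2)}=\frac{\beta-\alpha-\gamma}{\beta-2\alpha}>1,\qquad \lambda_*=\frac12\,\varrho^{-1}(\rho_*).$$

**Theorem 1** (Perfect recovery). *If $\liminf qm/s>\lambda_*$, there is an estimator $\hat\pi$ with $\mathbb P(\hat\pi=\pi^*)\to1$.*

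The constant arises as follows. Each attribute is held by about $k=ns/d$ vertices. In the correctly aligned union of $G$ and $G'$, they induce an Erdős–Rényi graph of average degree about $2qm/s$. This graph has a subgraph of linear size with about $\varrho(2qm/s)$ edges per vertex.

A spurious set of this size has $\log(d/s)$ nats of entropy per vertex. It pays $\sigma^{-2}$ per vertex to imitate the features and $\log(d/s^2)$ per edge. Thus the true subgraphs stand out when $\varrho(2qm/s)>\rho_*$. Each vertex is attached to a number of them of order $s$, which is enough to identify it. The proof is in Appendix C.

**Theorem 2** (Impossibility of partial recovery). *Suppose that $d\ge s^3$ or $d\le s\sqrt n$. If $\limsup qm/s<\lambda_*$, then*
$$I(\pi^*;G,\mathbf Y,G',\mathbf Y')=O(n),$$
*and every estimator satisfies $\mathbb E\,|\{i:\hat\pi(i)=\pi^*(i)\}|=O(n/\log n)$.*

The difficulty is one of precision. The graphs have entropy of order $ns\log n$, while the matching has only $n\log n$. Knowing the entropy of the graphs to leading order is therefore of no use. We determine it within $O(n)$ by comparing $\mathbf X$ with a posterior sample $\tilde{\mathbf X}$. The likelihood gained from the overlap of a column of $\mathbf X$ with a column of $\tilde{\mathbf X}$ is charged to the mutual information of those two columns. The proof is in Appendix D.

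If $d\le n^{3/4}$ and $d<s^3$, then $d/s<d^{2/3}\le\sqrt n$. Hence the hypothesis of Theorem 2 holds whenever $d\le n^{3/4}$.

**Corollary 1** (All or nothing). *For $d\le n^{3/4}$, perfect recovery and recovery of a positive fraction of the vertices have the same sharp threshold, $qm/s=\lambda_*$.*

**Remark 1** (Comparison with the GNN). For constant $\sigma$, condition (1) asks for $qm\gg s^2\log n$. Liu and Austern also show that their network fails with probability bounded away from zero when $qm/s^2$ is small. Theorem 1 needs only $qm\asymp s$.

**Remark 2** (Common edges). At the threshold, the expected number of common edges is of order $nq^2m\asymp d=o(n)$. Almost every vertex is therefore matched without having any neighbor that appears in both copies. Table 1 compares the three scales.

*Table 1: Observed average degree $qm$ for constant noise.*

| Requirement | Scale of $qm$ |
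|---|---|
| GNN guarantee (1) | $\gg s^2\log n$ |
| One common edge per vertex on average | $s\sqrt{n/d}$ |
| Optimal matching (Corollary 1) | $\lambda_*s$ |

**Remark 3** (The value of the features). The threshold $\lambda_*(\gamma)$ is strictly decreasing in $\gamma$. Take $d\le n^{3/4}$, $\gamma>0$, and a fixed value of $qm/s$ between $\lambda_*(\gamma)$ and $\lambda_*(0)$. By Theorem 2, the graphs alone match $o(n)$ vertices, and so do the features alone. By Theorem 1, together they match every vertex.

If instead $\sigma^2\le1/(9\log(nd))$, rounding the features recovers $\mathbf X$, and hence $\pi^*$, without any edges. So only a constant-factor window of noise levels lies between this easy case and (2).

## 4 OPEN PROBLEMS

We expect Theorem 2 to hold for $s\sqrt n<d<s^3$ as well. In that range our estimate for pairs with several shared attributes is too coarse.

For an intersection threshold $t\ge2$, each edge lies in about $t$ attribute classes. The heuristic after Theorem 1 then suggests replacing $2qm/s$ by $2tD/s$, where $D$ is the average degree of one copy. We have not proved this. It is also open how close a polynomial-time algorithm, or a deeper GNN, can come to the threshold.

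## A PRELIMINARIES

We use the following known inequalities.

**Proposition 2** (Chernoff bound). *Let $N$ be a sum of independent $[0,1]$-valued variables, with mean $u$, and let $\psi(x)=x\log x-x+1$. Then $e^{-u\psi(x)}$ bounds $\mathbb P(N\ge xu)$ for $x\ge1$ and $\mathbb P(N\le xu)$ for $0\le x\le1$. Consequently $\mathbb P(N\ge j)\le(eu/j)^j$ and $\mathbb E\,e^{u\psi(N/u)/2}\le3$.*

**Proposition 3** (Information inequalities).

*(i) (Donsker–Varadhan) $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.*

*(ii) If $U_1,\dots,U_d$ are independent, then $I(U_1,\dots,U_d;V)\ge\sum_aI(U_a;V)$.*

**Proposition 4** (Talagrand; see Alon and Spencer [2016, §7.7]). *Let $h$ be a function of independent variables that changes by at most one when one variable changes. Suppose that for every positive integer $u$, the event $h\ge u$ can be certified by $u$ variables. Then $\mathbb P(h\le u-x\sqrt u)\,\mathbb P(h\ge u)\le e^{-x^2/4}$ for $x>0$.*

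**Proposition 5** (Kearns and Saul [1998]; Berend and Kontorovich [2013]). *If $B\in[0,1]$ and $\mathbb EB\le u<1/2$, then for all real $\theta$,*
$$\log\mathbb E\,e^{\theta(B-\mathbb EB)}\le\frac{\theta^2}{4\log((1-u)/u)}.$$

**Proposition 6** (Finner [1992]). *Let $F_1,\dots,F_N$ be nonnegative functions of independent variables, with each variable appearing in at most $\Delta$ of them. Then $\mathbb E\prod_jF_j^{1/\Delta}\le\prod_j(\mathbb EF_j)^{1/\Delta}$.*

## B AUXILIARY LEMMAS

Put
$$\nu=\frac sd,\qquad k=n\nu=\frac ms,\qquad \bar p=\frac{s^2}{d},\qquad p=1-(1-\nu^2)^d=\bar p\,(1+O(\bar p)).$$
Thus $p$ is the edge probability of $G_0$. The quantities $s$, $1/p$ and $k/s=n/d$ all grow polynomially.

An observer can decrease $q$ by deleting edges at random. It therefore suffices to prove both theorems for $q=\lambda/k$ with $\lambda>0$ fixed. We take $\lambda_*<\lambda<2\lambda_*$ for Theorem 1 and $\lambda<\lambda_*$ for Theorem 2.

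In the analysis we condition on $\pi^*$ and give the vertices of $G'$ their true names. Each pair has two independent $\mathrm{Bern}(q)$ *coins*, which decide whether a parent edge there is kept in $G$ and in $G'$. Let $H=G\cup G'$, and define
$$S_i=\{a:x_i(a)=1\},\qquad V_a=\{i:x_i(a)=1\},$$
$$\omega_{ij}=|S_i\cap S_j|,\qquad \ell_{ia}=\frac{y_i(a)+y_i'(a)-1}{\sigma^2}.$$

**Lemma 1.** *Fix $\theta,\epsilon>0$. There are $\eta>0$ and $L_0$ such that the following hold for $\mathcal G(N,r)$ with $N\le k+k^{2/3}$ and $r\le\theta/k$.*

*(i) With probability $1-o(1)$, every set of $R\le2\eta k$ vertices spans at most $(1+\epsilon)R$ edges.*

*(ii) With probability $1-O(n^{-30})$, this bound holds whenever $L_0\le R\le2\eta k$, and every set of $R\ge L_0$ vertices spans at most $(\varrho(\theta)+\epsilon)R$ edges.*

*Proof.* By Proposition 2, some set of size $R$ spans more than $(1+\epsilon)R$ edges with probability at most
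$$\Big(\frac{2ek}{R}\Big)^R\Big(\frac{e\theta R}{2k}\Big)^{(1+\epsilon)R}=\big(C(R/k)^\epsilon\big)^R.$$
For small $\eta$, the sum over $1\le R\le2\eta k$ is $o(1)$. The sum over $L_0\le R\le2\eta k$ is $O(k^{-\epsilon L_0/2})$, which is $O(n^{-30})$ for large $L_0$.

For $R>2\eta k$, let $h_R$ be the largest number of edges in a set of size $R$. Proposition 1, the continuity of $\varrho$ and a monotone coupling give $\mathbb P(h_R\le(\varrho(\theta)+\epsilon/2)R)\ge1/2$. Proposition 4 then gives $\mathbb P(h_R>(\varrho(\theta)+\epsilon)R)\le e^{-ck}$. A union bound over $R$ finishes the proof. ∎

**Lemma 2.** *Fix $0<\epsilon<\alpha$. Let $\eta$ be valid in Lemma 1 for both $\theta=\lambda$ and $\theta=2\lambda$, and let $L$ be any sufficiently large integer. The following hold on an event $\mathcal R$ of probability $1-O(n^{-20})$.*

- **(R1)** *$|S_i|\le2s$, $|V_a|\le2k$ and $\omega_{ij}\le L$ for all $i\ne j$ and all $a$.*
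- **(R2)** *For all $i$ and $a$, at most $C(kp+\log n)$ vertices of $V_a\setminus\{i\}$ share with $i$ an attribute other than $a$.*
- **(R3)** *Each $H[V_a]$ has maximum degree at most $\log n$. A set of $R\ge L$ vertices of $V_a$ spans at most $(\varrho(2\lambda)+\epsilon)R$ edges of $H$, and at most $(\varrho(\lambda)+\epsilon)R$ edges of each of $G$ and $G'$. If also $R\le\eta k$, it spans at most $(1+\epsilon)R$ edges of $H$.*
- **(R4)** *$\sum_{i\in D}\ell_{ia}\le(\gamma+3\sqrt\epsilon)|D|\log n$ for all $a$ and all $D\subset V_a$ with $|D|>kn^{-\epsilon}$.*

*Call a pair* exceptional *if it is an edge of both $G$ and $G'$, or lies on a cycle of length less than $L$ in some $H[V_a]$. The expected number of exceptional pairs is $O(d)$.*

*Proof.* Proposition 2 gives (R1), (R2), the degree bound, and $|V_a|\le k+k^{2/3}$. Given $\mathbf X$, the graphs $H[V_a]$, $G[V_a]$ and $G'[V_a]$ are Erdős–Rényi, so Lemma 1 gives the rest of (R3).

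For (R4), let $|D|=R$. Given $\mathbf X$, the sum has law $\mathcal N(R/\sigma^2,2R/\sigma^2)$, and (2) implies $\sigma^{-2}\le\frac14\log n$. The sum therefore exceeds its mean by $2\sqrt\epsilon R\log n$ with probability at most $n^{-4\epsilon R}$. There are at most $(2en^\epsilon)^R$ choices of $D$, so a union bound applies.

Finally, the expected number of common edges is $\binom n2pq^2=O(d)$. Each $H[V_a]$ has $O(1)$ cycles of length less than $L$ in expectation. ∎

## C PROOFS OF THE PERFECT RECOVERY RESULTS

Since $\lambda_*<\lambda<2\lambda_*$, we can fix
$$\varrho(\lambda)<\rho_1<\rho_*<\rho_2<\varrho(2\lambda).$$
Next choose $0<\epsilon<\alpha/2$ so small that, with $\gamma'=(1-3\epsilon)\gamma$,
$$\varrho(\lambda)+2\epsilon\le\rho_1,\qquad \rho_2+2\epsilon\le\varrho(2\lambda),\qquad \rho_2(\beta-2\alpha)>\beta-\alpha-\gamma'. \tag{3}$$
Take $\eta$ from Lemma 2, and take $L$ large.

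If $\gamma>0$, an observed feature entry *passes* when it is at least $1-\epsilon$. If $\gamma=0$, every entry passes. In both cases an entry with true value $1$ passes with probability $1-o(1)$. An entry with true value $0$ passes with probability at most $n^{-\gamma'/2}$.

**Blocks and certificates.** Let $\tau$ be a bijection from the vertices of $G$ to those of $G'$. We treat edges of $G$ and edges of $G'$ as distinct objects. A *block* with label $b\in[d]$ is a pair $(U,F)$ with the following properties.

- $U$ is a set of vertices of $G$ with $\eta k\le|U|\le2k$.
- The entries $y_i(b)$ and $y'_{\tau(i)}(b)$ pass for all $i\in U$. We call these entries the *tests* of the block.
- $F$ consists of $\lceil\rho_2|U|\rceil$ edges from $G[U]$ and $G'[\tau(U)]$, with maximum degree at most $\log n$ in each graph.

A *certificate* is a bijection $\tau$ together with blocks $(U_b,F_b)$ for at least $d/2$ distinct labels $b$. We require that the $F_b$ be disjoint and that no two vertices lie together in more than $L$ of the sets $U_b$.

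**The estimator.** Consider a vertex $i$ of $G$ and an unordered pair $\{j,j'\}$ of vertices of $G'$. A certificate *avoids* them if no $U_b$ contains $i$ and no $\tau(U_b)$ contains $j$ or $j'$. Choose the first such certificate in a fixed ordering. For $w\in\{j,j'\}$, let
$$\mathcal B(w)=\{b:\ w\text{ has at least $L$ neighbors in $\tau(U_b)$ in }G'\}.$$
Let $\mathcal U(w)=\bigcup_{b\in\mathcal B(w)}U_b$ if $|\mathcal B(w)|\le s\log^3n$, and let $\mathcal U(w)=\emptyset$ otherwise.

The *score* of $w$ is the number of $G$-neighbors of $i$ in $\mathcal U(w)$. A candidate *beats* the other if its score is strictly larger. We let $\hat\pi(i)$ be the vertex that beats all others. If this does not define a permutation, the output is arbitrary.

**Lemma 3.** *With probability $1-o(1)$, every triple $i,j,j'$ is avoided by some certificate.*

*Proof.* Fix $b$. With probability $1-o(1)$, there are $(1+o(1))k$ vertices in $V_b$ whose two entries in column $b$ pass. Given $\mathbf X,\mathbf Y,\mathbf Y'$, they induce an Erdős–Rényi subgraph of $H$ with edge probability $(2\lambda+o(1))/k$.

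By Proposition 1 and (3), with probability $1-o(1)$ some subset $U$ of them spans at least $(\rho_2+\epsilon)|U|$ edges. Lemma 1(i) gives $|U|>2\eta k$. The expected number of edges of $H[V_b]$ with $\omega\ge2$ is $O(kp)=o(k)$. So with probability $1-o(1)$, the set $U$ spans at least $(\rho_2+\epsilon/2)|U|$ edges whose endpoints share only the attribute $b$.

By Markov's inequality, with probability $1-o(1)$ this holds for at least $d/2$ labels. The corresponding edge sets are disjoint. On $\mathcal R$, deleting three vertices removes at most $3\log n$ edges from each of them. Take $\tau$ to be the true matching. The remaining requirements follow from (R1) and (R3). ∎

The *color* of an edge is the smallest attribute shared by its endpoints. A block is *linked* to $a$ if $F$ contains at least $\epsilon\eta k$ edges of color $a$ from each of $G$ and $G'$.

**Lemma 4.** *With probability $1-o(1)$, every certificate has the following property. There is a set $\mathcal A$ of at least $cd$ attributes, each with a label $b(a)$, such that*
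$$|U_{b(a)}\cap V_a|\ge ck\quad\text{and}\quad|\tau(U_{b(a)})\cap V_a|\ge ck. \tag{4}$$

*Proof.* It suffices to show that every certificate has fewer than $d/4$ unlinked blocks. Indeed, on $\mathcal R$ each color has $O(k)$ edges, so it is linked to $O(1)$ blocks. Moreover, a link implies (4) by (R3).

*Step 1: patterns.* Fix $\tau$. A *pattern* consists of the following.

- A label $b$ and a set $U$ with $\eta k\le|U|\le2k$.
- A set $F$ of potential $G$-edges in $U$ and potential $G'$-edges in $\tau(U)$. It has maximum degree at most $2\log n$, and $\rho_2|U|-k/\log n\le|F|\le\rho_2|U|+1$.
- A set $\mathcal T$ containing at least $2|U|-k/\log n$ of the $2|U|$ tests.
- A coloring $\chi:F\to[d]$ in which every monochromatic connected component, with $v$ vertices and $h$ edges, satisfies
$$h=v-1\ \text{ if }v<L,\qquad h\le\rho_1v\ \text{ if }v\ge L. \tag{5}$$

The pattern *occurs* if the coins of $F$ equal one, the endpoints of each $e\in F$ hold the attribute $\chi(e)$, and the tests in $\mathcal T$ pass. Its *support* is the set of entries of $\mathbf X$ involved in these conditions.

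Consider a vertex with $j\in\{1,2\}$ tests that meets no edge of color $b$. Its tests pass with probability at most $\nu+n^{-\gamma'j/2}\le2n^{-\gamma'j/2}$, independently of the other conditions. Hence the pattern occurs with probability at most
$$q^{|F|}\,2^{4k}\,n^{-\gamma'|\mathcal T|/2}\prod_{\text{components}}\nu^v\,n^{\gamma v\mathbf 1\{\text{the color is }b\}}.$$
Summing one factor of the product over its color gives at most
$$\nu^v(d+n^{\gamma v})\le2\bar p^{\,h}.$$
For $v<L$ this inequality holds because $d\nu^v=\bar p\,\nu^{h-1}$ and $\nu n^\gamma\le\bar p$. For $v\ge L$ it holds because $\rho_1(\beta-2\alpha)<\beta-\alpha-\gamma$ and $L$ is large.

The partition of $F$ into components is determined by its restrictions to the edges at each vertex. So there are at most $(2\log n)^{2|F|}=n^{o(k)}$ partitions. There are at most $2^{4k}$ choices of $\mathcal T$ and at most $(d/s)^ue^{O(k)}$ sets $U$ of size $u$. Also $\sum_Fq^{|F|}\le(1+q)^{4k^2}=e^{O(k)}$. By (3), the expected number of occurring patterns is at most
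$$n^{o(k)}\max_{\eta k\le u\le2k}\Big(\frac ds\,\bar p^{\,\rho_2}\,n^{-\gamma'}\Big)^u\le n^{-c_1k}$$
for a constant $c_1>0$.

Call patterns *disjoint* if their supports are disjoint and their edge sets are disjoint. Disjoint patterns occur independently. Let $N=\lceil2n/(c_1k)\rceil=O(d/s)$. The probability that $N$ disjoint patterns occur for some $\tau$ is at most $n!\,n^{-c_1kN}=o(1)$.

*Step 2: extracting patterns.* Assume $\mathcal R$, and assume that there are at most $d\log n$ exceptional pairs. Both hold with probability $1-o(1)$. Suppose that a certificate has at least $d/4$ unlinked blocks. We construct $N$ disjoint occurring patterns, which by Step 1 completes the proof.

Give each block its true coloring and all its tests. Its support then has size $O(k)$. By (R3), an entry $(i,a)$ belongs to the supports of at most $1+2\log n$ blocks.

Suppose that fewer than $N$ blocks have been selected. The remaining unlinked blocks, of which there are at least $d/5$, meet the selected supports in $O(Nk\log n)=O(n\log n)$ entries in total. Some remaining block therefore has $O((n/d)\log n)$ such entries and exceptional edges combined.

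Select this block. Delete its exceptional edges, and all edges and tests that use those entries. This deletes $O((n/d)\log^2n)\le k/\log n$ items.

It remains to check (5) for the trimmed block. A component with $v<L$ is a tree, since it has no exceptional edge. For $L\le v\le\eta k$, (R3) gives $h\le(1+\epsilon)v\le\rho_1v$. For $v>\eta k$, one of the two graphs contributes fewer than $\epsilon\eta k$ edges, because the block is unlinked. The other contributes at most $(\varrho(\lambda)+\epsilon)v$, so $h\le\rho_1v$ by (3). ∎

Fix $i\ne j$, and consider the comparison between the true partner $i$ and the false candidate $j$. Let $\mathcal F_i$ be generated by all rows, noise variables and coins that do not involve vertex $i$. The chosen certificate and the set $\mathcal U(j)$ are $\mathcal F_i$-measurable.

Let $\mathcal H_{ij}\in\mathcal F_i$ be the event that this certificate exists and has the property in Lemma 4, that $|S_l|\le2s$ for all $l\ne i$, and that $|V_a\setminus\{i\}|\le2k$ for all $a$.

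**Lemma 5.** $\mathbb P(\mathcal R\cap\mathcal H_{ij}\cap\{i\text{ does not beat }j\})=O(n^{-3})$.

*Proof.* Condition on $\mathcal F_i$ and assume $\mathcal H_{ij}$.

First we bound $|\mathcal B(i)|$. On $\mathcal R$, at most $2s\log^2n$ pairs of $G'$-edges at $i$ have equal colors. These pairs account for at most $2Ls\log^2n$ labels. Any other label $b\in\mathcal B(i)$ requires $L$ edges of distinct colors from $i$ to $\tau(U_b)$. There are at most $4ks$ pairs $(l,a)$ with $l\in\tau(U_b)$ and $a\in S_l$. So such a label exists with probability at most
$$d\,(4ks\,\nu q)^L=d\,(4\lambda\bar p)^L\le n^{-3}.$$
Outside this event, $|\mathcal B(i)|\le s\log^3n$ on $\mathcal R$.

Next we bound the score of $i$ from below. With probability $1-e^{-cs}$ we have $|S_i\cap\mathcal A|\ge cs$. Condition on such an $S_i$ for which (R2) holds. For $a\in S_i$, let $P_a$ be the set of vertices whose only attribute in common with $i$ is $a$. These sets are disjoint, and $|V_a\setminus P_a|=o(k)$.

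For each $a\in S_i\cap\mathcal A$, consider the event that $i$ has at least $L$ $G'$-neighbors in $P_a\cap\tau(U_{b(a)})$ and at least one $G$-neighbor in $P_a\cap U_{b(a)}$. By (4), each of these events has probability at least a positive constant. They depend on disjoint sets of coins. Hence, with probability $1-e^{-cs}$, vertex $i$ has at least $c_2s$ $G$-neighbors in $\bigcup_{b\in\mathcal B(i)}U_b$, for a constant $c_2>0$.

Finally we bound the score of $j$, conditioning only on $\mathcal F_i$. The number of $G_0$-neighbors of $i$ in $\mathcal U(j)$ is at most $\sum_ax_i(a)\,|V_a\cap\mathcal U(j)|$. The terms are independent and bounded by $2k$. Their total mean is at most
$$2s\nu\,|\mathcal U(j)|\le4\bar p\,ks\log^3n=o(ks).$$
Thus the sum is at most $c_2ks/(2\lambda)$ with probability $1-e^{-cs}$. After subsampling at rate $\lambda/k$, the score of $j$ is less than $c_2s$ with probability $1-e^{-cs}$. ∎

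*Proof of Theorem 1.* By Lemmas 2–4, the event $\mathcal R$ and all the events $\mathcal H_{ij}$ hold with probability $1-o(1)$. Apply Lemma 5 and a union bound over $i$ and $j$. ∎

## D PROOFS OF THE IMPOSSIBILITY RESULTS

Let $\lambda<\lambda_*$ and $r=2q-q^2$, so that $H$ keeps each parent edge with probability $r$. Write $\mathcal D=(H,\mathbf Y,\mathbf Y')$ for the aligned data. Under the reference law $Q$, let $H\sim\mathcal G(n,rp)$ and let all feature entries be $\mathcal N(0,\sigma^2)$, all independently.

**Theorem 3** (The aligned data are close to noise). *If $d\ge s^3$ or $d\le s\sqrt n$, then $K:=\mathrm{KL}(P_{\mathcal D}\|Q)=O(n)$.*

*Proof of Theorem 2, assuming Theorem 3.* The aligned pair $(G,G')$ is obtained from $H$ by marking each edge as belonging to $G$, to $G'$, or to both. The marks are independent, and their law does not depend on $\mathbf X$. Applying this marking to $Q$ gives a law $Q_1$, and the aligned observations have divergence $K$ from $Q_1$.

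Let $Q_2$ be the law of two independent $\mathcal G(n,qp)$ graphs with pure-noise features. The function $\log(dQ_1/dQ_2)$ is a sum over pairs $e$. The indicators $(G_e,G'_e)$ have the same law in our model as under $Q_1$. So the expectation of this function in our model is
$$\binom n2I(G_e;G_e')\le\binom n2q^2p\,\big(\log(1/p)+2\big)=O(d\log n).$$
Since $Q_2$ is invariant under relabeling the second copy,
$$I(\pi^*;G,\mathbf Y,G',\mathbf Y')\le K+O(d\log n)=O(n).$$

Let $N$ be the number of correctly matched vertices. If $\hat\pi$ were independent of $\pi^*$, we would have $\mathbb E\binom Nj\le1/j!$ for every $j$, and hence $\mathbb E\,n^N\le e^n$. Proposition 3(i) now gives $\mathbb EN\cdot\log n=O(n)$. ∎

We turn to Theorem 3. Choose $\epsilon>0$ so small that $\rho=\varrho(2\lambda)+\epsilon$ satisfies
$$\rho(\beta-2\alpha)+\gamma+3\sqrt\epsilon<\beta-\alpha-\epsilon,\qquad 2\gamma+\epsilon<\alpha. \tag{6}$$
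Then fix $\delta>0$ small in terms of the gaps in (2) and (6), and fix $L$ large in terms of $\delta$ and $\epsilon$. Put
$$M=\binom n2rp,\qquad \mu=n\nu^2,\qquad z=\frac{r}{p(1-r)}.$$
We will repeatedly use
$$M\asymp ns,\qquad Mr=O(d),\qquad z\mu\asymp\frac1s,\qquad zkp\asymp1,\qquad d^2\mu=ns^2. \tag{7}$$
The condition $d\le s\sqrt n$ says that $\mu\ge1$. So when $\mu<1$, our hypothesis gives $s\bar p\le1$.

Let $\tilde{\mathbf X}$ be a sample from the posterior given $\mathcal D$, conditionally independent of $\mathbf X$. Then $(\tilde{\mathbf X},\mathcal D)$ has the same law as $(\mathbf X,\mathcal D)$. A tilde marks objects defined from $\tilde{\mathbf X}$. Let $J=I(\mathbf X;\tilde{\mathbf X})$. Each of the two matrices has independent columns, so two applications of Proposition 3(ii) give
$$J\ge\sum_{a,b}I(V_a;\tilde V_b). \tag{8}$$

Call $V_a\cap\tilde V_b$ a *cell*, and let $R_{ab}$ be its size. A cell of size $R$ is *heavy* if $R\ge3$ and $zR>1$, and *light* otherwise. Set $w(R)=1/(zR)$ for heavy cells and $w(R)=1$ for light cells.

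For a pair $e$, let $w_e$ be the smallest $w(R_{ab})$ over cells containing $e$, with $w_e=1$ if there is no such cell. Let $W_e=\mathbf 1\{\omega_e\ge1\}$. Finally, define
$$\Lambda_b=\begin{cases}2R_{bb}/\sigma^2,&R_{bb}\le kn^{-\epsilon},\\[2pt] \sum_{i\in V_b\cap\tilde V_b}\ell_{ib},&R_{bb}>kn^{-\epsilon}.\end{cases}$$

The sums whose expectations we bound below have $L^2$ norm $O(n^6)$. By Cauchy–Schwarz, the complement of $\mathcal R\cap\tilde{\mathcal R}$ contributes $o(1)$ to those expectations. We may therefore use (R1)–(R4) when bounding them pointwise.

**Lemma 6.**
$$K+J\le\mathbb E\Big[\sum_{e\in E_0\cap\tilde E_0}\log(1+zw_e)+\sum_{e\in H}\log\frac1{w_e}+\sum_b\Lambda_b\Big]-M+O(n).$$

*Proof.* Given $\mathbf X$, the data have independent coordinates. Summing the Bernoulli and Gaussian divergences gives
$$K+I(\mathbf X;\mathcal D)=\mathbb E\,\mathrm{KL}(P_{\mathcal D|\mathbf X}\|Q)=M\log\frac1p+\frac{ns}{\sigma^2}+O(Mr). \tag{9}$$
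Since $\mathbf X$ and $\tilde{\mathbf X}$ are independent given $\mathcal D$,
$$I(\mathbf X;\mathcal D)=I(\tilde{\mathbf X};\mathcal D)=I(\tilde{\mathbf X};\mathcal D,\mathbf X)=J+I(\tilde{\mathbf X};\mathcal D\mid\mathbf X). \tag{10}$$
Let $D_b=V_b\cap\tilde V_b$ if $R_{bb}>kn^{-\epsilon}$, and let $D_b=\emptyset$ otherwise. Define
$$F(\mathcal D)=\prod_{e\in H}\frac{\tilde W_ew_e}{p}\cdot\exp\Big(\sum_b\sum_{i\in\tilde V_b\setminus D_b}\ell_{ib}\Big).$$
Let $\mathcal D^\circ$ be fresh data generated from $\mathbf X$. Proposition 3(i), applied given $(\mathbf X,\tilde{\mathbf X})$, yields
$$I(\tilde{\mathbf X};\mathcal D\mid\mathbf X)\ge\mathbb E\log F(\mathcal D)-\mathbb E\log\mathbb E\big[F(\mathcal D^\circ)\mid\mathbf X,\tilde{\mathbf X}\big]. \tag{11}$$
Because $(\tilde{\mathbf X},\mathcal D)$ follows the model, we have $H\subset\tilde E_0$ and
$$\mathbb E\log F(\mathcal D)=M\log\frac1p+\frac{ns}{\sigma^2}-\mathbb E\sum_{e\in H}\log\frac1{w_e}-\mathbb E\sum_b\sum_{i\in D_b}\ell_{ib}.$$
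In the fresh data, $e^{\ell_{ib}}$ has mean $1$ if $x_i(b)=0$ and mean $e^{2/\sigma^2}$ otherwise. Therefore
$$\log\mathbb E\big[F(\mathcal D^\circ)\mid\mathbf X,\tilde{\mathbf X}\big]=|E_0|\log(1-r)+\sum_{e\in E_0\cap\tilde E_0}\log(1+zw_e)+\sum_{b:\,R_{bb}\le kn^{-\epsilon}}\frac{2R_{bb}}{\sigma^2}.$$
The first term has expectation at most $-M$. Combining (9)–(11) proves the lemma. ∎

A pair $e$ lies in $\omega_e\tilde\omega_e$ cells, so summing over cells counts some pairs several times. When $\mu\ge1$, this overcount need not be negligible. The next lemma compares it with its value for independent matrices.

**Lemma 7.** *If $\mu\ge1$, then*
$$z\,\Big|\,\mathbb E\sum_e(\omega_e\tilde\omega_e-W_e\tilde W_e)-\binom n2(\bar p^{\,2}-p^2)\Big|\le\delta J+O(n).$$

*Proof.* With $\varphi(x)=(x-1)_+$, we have $\omega\tilde\omega-W\tilde W=\varphi(\omega)\tilde\omega+W\varphi(\tilde\omega)$. The law of $(\mathbf X,\tilde{\mathbf X})$ is invariant under swapping the matrices and under relabeling the vertices. By (R1), it thus suffices to prove
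$$zn^2\,\big|\mathrm{Cov}\big(f(\omega_{12}),\varphi(\tilde\omega_{12})\big)\big|\le\delta'J+O(n) \tag{12}$$
for every fixed $\delta'>0$, where $f(x)=\min\{x,1\}$ or $f(x)=\min\{x,L\}$.

*Step 1: centering.* Split $[n]$ into halves $A$ and $B$. Write $f_{ij}=f(\omega_{ij})$ and $\varphi_{ij}=\varphi(\tilde\omega_{ij})$, with means $\bar f$ and $\bar\varphi$. Let $\bar f_i=\mathbb E[f_{ij}\mid\mathbf x_i]$ and $\bar\varphi_j=\mathbb E[\varphi_{ij}\mid\tilde{\mathbf x}_j]$.

Changing one coordinate of the row changes either conditional mean by at most $\nu$. By the Efron–Stein inequality, both have variance at most $s\nu^2=O(p^2/s)$. Now expand
$$(f_{ij}-\bar f)(\varphi_{ij}-\bar\varphi)=(f_{ij}-\bar f_i)(\varphi_{ij}-\bar\varphi_j)+(f_{ij}-\bar f_i)(\bar\varphi_j-\bar\varphi)+(\bar f_i-\bar f)(\varphi_{ij}-\bar\varphi).$$
Given $\mathbf x_j$, the variables $f_{ij}-\bar f_i$ for $i\in A$ are independent with mean $\bar f_j-\bar f$. Their average therefore has second moment $O(p^2/s+p/n)=O(p^2/s)$. The same bound holds for the average of $\varphi_{ij}-\bar\varphi$ over $j\in B$.

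By Cauchy–Schwarz, the last two terms contribute $O(zn^2p^2/s)=O(n)$ to (12). It remains to bound $|\mathbb E\Phi|$, where
$$\Phi=z\sum_{i\in A}\sum_{j\in B}(f_{ij}-\bar f_i)(\varphi_{ij}-\bar\varphi_j).$$

*Step 2: exposing $\tilde{\mathbf X}$.* The Doob decomposition in the coordinates of $\tilde{\mathbf x}_i$ is
$$\varphi_{ij}-\bar\varphi_j=\sum_b(\tilde x_i(b)-\nu)\,u_{ijb},$$
$$u_{ijb}=\tilde x_j(b)\;\mathbb P\big((\tilde S_i\cap\tilde S_j)\setminus\{b\}\ne\emptyset\ \big|\ \tilde{\mathbf x}_j,\ \tilde x_i(1),\dots,\tilde x_i(b-1)\big).$$
The conditional probability is at most $\mathbf 1\{(\tilde S_i\cap\tilde S_j)\setminus\{b\}\ne\emptyset\}+\nu|\tilde S_j|$. Also $kp\asymp\mu s\gg\log n$. So (R1) and (R2) give $\sum_{j\in B}u_{ijb}\le C_1kp$ on $\tilde{\mathcal R}$, for a constant $C_1$. Define
$$Z_{ib}=\mathbf 1\Big\{\sum_{j\in B}u_{ijb}\le C_1kp\Big\}\cdot z\sum_{j\in B}(f_{ij}-\bar f_i)\,u_{ijb}.$$
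Then $|Z_{ib}|\le C$ by (7), and $\Phi=\sum_{i\in A}\sum_b(\tilde x_i(b)-\nu)Z_{ib}$ on $\tilde{\mathcal R}$.

Reveal $\mathbf X$ and $\tilde{\mathbf X}_B$, and then the entries of $\tilde{\mathbf X}_A$ in lexicographic order. The $Z_{ib}$ are predictable. Hence, for each fixed real $\theta$, there is a constant $C_\theta$ such that
$$\exp\sum_{i,b}\Big(\theta(\tilde x_i(b)-\nu)Z_{ib}-C_\theta\,\nu Z_{ib}^2\Big)$$
has mean at most one when $\mathbf X$ and $\tilde{\mathbf X}$ are independent. Apply Proposition 3(i) with both signs. For every fixed $\theta>0$ we obtain
$$|\mathbb E\Phi|\le\frac J\theta+C'_\theta\,\nu\sum_{i,b}\mathbb EZ_{ib}^2+o(1). \tag{13}$$

*Step 3: exposing $\mathbf X_B$.* Condition on $(\tilde{\mathbf X},\mathbf X_A)$. At negligible cost, restrict to values for which $|S_i|\le2s$ for $i\in A$, all $|V_a\cap A|\le2k$, and all $|\tilde S_j|\le2s$.

Under the prior law of $\mathbf X_B$, each $Z_{ib}$ is a sum of independent centered terms. The variables $f_{ij}/L$ lie in $[0,1]$ and have mean at most $2\bar p$. Proposition 5 shows that $Z_{ib}$ is sub-Gaussian with variance proxy
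$$O\Big(\frac{z^2kp}{\log n}\Big)=O\Big(\frac z{\log n}\Big).$$
Thus $\exp(cZ_{ib}^2\log n/z)$ has prior mean at most $2$.

The entry $x_j(a)$ affects $Z_{ib}$ only if $i\in V_a\cap A$ and $b\in\tilde S_j$. So it affects at most $\Delta=4ks$ of these variables. By Proposition 6,
$$\mathbb E_{\rm prior}\exp\Big(\frac{c\log n}{z\Delta}\sum_{i,b}Z_{ib}^2\Big)\le2^{nd/\Delta}.$$
The expected divergence of the conditional law of $\mathbf X_B$ from its prior is $I(\mathbf X_B;\tilde{\mathbf X}\mid\mathbf X_A)\le J$. Proposition 3(i) therefore gives
$$\nu\sum_{i,b}\mathbb EZ_{ib}^2\le\frac{C\nu z\,(\Delta J+nd)}{\log n}+o(1)\le\frac{C(J+n)}{\log n}.$$
The last step uses $\nu z\Delta=4zk\bar p=O(1)$ and $\nu zd=zs=O(1/\mu)=O(1)$. Substituting into (13), with $\theta$ a large constant, proves (12). ∎

Let $h_{ab}$ be the number of edges of $H$ in the cell $(a,b)$. For a large constant $C_0$, and with $R=R_{ab}$, define the *charge* of the cell as
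$$\Gamma_{ab}=\binom R2\log(1+zw(R))+\mathbf 1\{\text{heavy}\}\big(C_0R+h_{ab}\log(zR)\big)+\mathbf 1\{a=b\}\,\Lambda_b.$$
The first term is at most $R/2$ whenever $R\ge3$. Let $\delta_0=\delta$ if $\mu\ge1$, and let $\delta_0=0$ otherwise.

**Lemma 8.** $\displaystyle K+(1-\delta_0)J\le\sum_{a,b}\Big(\mathbb E\Gamma_{ab}-\frac{z\mu^2}{2}\Big)+O(n)$.

*Proof.* We start from Lemma 6. By the definition of $w_e$,
$$\sum_{e\in H}\log\frac1{w_e}\le\sum_{\text{heavy}}h_{ab}\log(zR_{ab}).$$

Suppose first that $\mu<1$. The first sum in Lemma 6 is at most $\sum_{a,b}\binom{R_{ab}}2\log(1+zw(R_{ab}))$. Since $s\bar p\le1$,
$$\frac{d^2z\mu^2}2=\frac{zn^2\bar p^{\,2}}2=M\big(1+O(p+r+1/n)\big)=M+O(n),$$
and the claim follows.

Suppose now that $\mu\ge1$. Put $\zeta=\log(1+z)$ and $N_e=\omega_e\tilde\omega_e$, and let $N_e^{\rm h}$ count the heavy cells containing $e$. For every pair $e$,
$$W_e\tilde W_e\log(1+zw_e)\le\sum_{\text{cells}\,\ni\,e}\log(1+zw(R_{ab}))+zN_e^{\rm h}\mathbf 1\{N_e\ge2\}-\zeta(N_e-1)_+.$$
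For $N_e\le1$ this is an equality. For $N_e\ge2$, the left side is at most $\zeta$ and the right side is at least $\zeta$.

By (R2) for both matrices, a cell of size $R$ contains $O(Rkp)$ pairs with $N_e\ge2$. Since $zkp=O(1)$, the middle terms sum to at most $C_0\sum_{\text{heavy}}R_{ab}$.

For the last terms, note that $(N_e-1)_+=\omega_e\tilde\omega_e-W_e\tilde W_e$ and $z(1-O(1/s))\le\zeta\le z$. Lemma 7 gives
$$\zeta\,\mathbb E\sum_e(N_e-1)_+\ge z\binom n2(\bar p^{\,2}-p^2)-\delta J-O(n)=\frac{d^2z\mu^2}2-M-\delta J-O(n).$$
Substituting these bounds into Lemma 6 proves the claim. ∎

The final lemma is the only place where $\lambda<\lambda_*$ is needed.

**Lemma 9.** $\displaystyle\sum_{a,b}\Big(\mathbb E\Gamma_{ab}-\frac{z\mu^2}2\Big)\le(1-\delta_0)\sum_{a,b}I(V_a;\tilde V_b)+O(n)$.

*Proof.* Let $\theta=1/(1-\delta_0)$. Write $\mathbb E_0$ for expectation over $R\sim\mathrm{Binom}(n,\nu^2)$, which is the law of a cell size for independent columns. Its mean is $\mu$. By Proposition 3(i), every function $g$ satisfies
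$$\mathbb Eg(R_{ab})\le(1-\delta_0)\Big(I(V_a;\tilde V_b)+\log\mathbb E_0\,e^{\theta g(R)}\Big). \tag{14}$$
Put $g_*(R)=(1-3\delta)R\log(R/\mu)$ and $\kappa=\frac12\min\{\alpha,\beta-2\alpha\}$. We have $\mathbb P_0(R=j)\le\mu^j/j!\le(e\mu/j)^j$ and $\theta(1-3\delta)\le1-2\delta$. Hence, for $L$ large,
$$\mathbb E_0\big[e^{\theta g_*(R)};\ R\ge L,\ R\ge\mu n^\kappa\big]\le\sum_{j\ge L}\big(en^{-2\delta\kappa}\big)^j\le n^{-2}. \tag{15}$$

*Step 1: bounding the charge when $a\ne b$.* Consider a heavy cell with $R\ge L$. By (7) and (R1),
$$\log(zR)=\log(R/\mu)-\log s+O(1),\qquad cs\le R/\mu\le2d/s.$$
By (R3) we have $h_{ab}\le\rho R$. So (6) and the choice of $\delta$ give
$$\Gamma_{ab}\le\Big(\rho\,\frac{\beta-2\alpha}{\beta-\alpha}+o(1)\Big)R\log\frac R\mu\le g_*(R).$$

In a cell with $R<L$, the edges that are not exceptional form a forest. Each pair lies in at most $L^2$ cells. So exceptional edges add only $O(d\log n)$ to the expected total charge of such cells. Apart from this error, $\Gamma_{ab}\le g(R_{ab})$, where
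$$g(R)=\begin{cases}\binom R2\log(1+z),&\text{light},\\[2pt] (C_0+1)R+(R-1)\log(zR),&\text{heavy and }R<L,\\[2pt] g_*(R),&\text{heavy and }R\ge L.\end{cases}$$

*Step 2: the cells $a\ne b$ when $\mu<1$.* Here $\theta=1$. For $R\le2$ we have $e^{g(R)}=1+z\binom R2$. For light $R\ge3$,
$$e^{g(R)}\le1+z\binom R2+z^2R^4e^{R/2},$$
and the last term contributes $O(z^2\mu^3)$ to $\mathbb E_0e^{g(R)}$. Each heavy size $3\le j<L$ contributes $O(\mu(z\mu)^{j-1})=O(z^2\mu^3)$. Together with (15), this gives
$$\log\mathbb E_0\,e^{g(R)}\le\frac{z\mu^2}2+O(z^2\mu^3+n^{-2}).$$
Apply (14) and sum over $a\ne b$. The total error is $O(d^2z^2\mu^3+1)=O(n)$ by (7).

*Step 3: the cells $a\ne b$ when $\mu\ge1$.* Now $z=O(1/s)$, so every heavy cell has $R\ge L$. Put
$$g_0(R)=g(R)-\frac{z\mu^2}2-z\mu(R-\mu),\qquad T=\frac z2\big((R-\mu)^2-R\big).$$
On light cells $g_0\le T$. On heavy cells $g_0\le g_*$ and $T\ge0$. Since $\mathbb E_0T\le0$, it follows that $\mathbb E_0[T;\text{light}]\le0$.

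A light cell has $R/\mu=O(s)$, and $(x-1)^2=o(s)\,\psi(x)$ uniformly for $0\le x\le Cs$. Hence $T_+\le o(1)\,\mu\psi(R/\mu)$ on light cells. Proposition 2 then gives $\mathbb E_0[e^{2\theta T_+};\text{light}]\le3$. Also $\mathbb E_0T^4=O((z\mu)^4)$, because $\mu\ge1$.

Using $e^x\le1+x+x^2e^{x_+}$, Cauchy–Schwarz and (15), we obtain
$$\mathbb E_0\,e^{\theta g_0(R)}\le1+O(s^{-2}).$$
Apply (14) to $g_0$. These errors sum to $O(d^2/s^2)=O(n/\mu)=O(n)$.

It remains to restore the linear terms. Since $\sum_{a,b}R_{ab}=\sum_i|S_i||\tilde S_i|$,
$$z\mu\sum_{a\ne b}\mathbb E(R_{ab}-\mu)\le z\mu\Big(\sum_i\mathrm{Cov}(|S_i|,|\tilde S_i|)+d\mu\Big)\le z\mu\,(ns+n)=O(n).$$

*Step 4: the cells $a=b$.* Let $R_1=n/(d\log n)$, which is less than $kn^{-\epsilon}$. If $R=R_{bb}\le R_1$, then $h_{bb}=O(R)$ and $\Gamma_{bb}=O(R\log n)=O(n/d)$.

If $R>R_1$, write $\log(R/\mu)=\xi\log n$. Then
$$\beta-2\alpha-o(1)\le\xi\le\beta-\alpha+o(1),\qquad \log(zR)=(\xi-\alpha+o(1))\log n.$$
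When $R\le kn^{-\epsilon}$, (R3) gives $h_{bb}\le(1+\epsilon)R$, and so
$$\frac{\Gamma_{bb}}{R\log n}\le(1+\epsilon)(\xi-\alpha)_++2\gamma+o(1)\le\xi-\min\{\beta-2\alpha-2\gamma,\ \alpha-2\gamma-\epsilon\}+o(1).$$
When $R>kn^{-\epsilon}$, we have $\xi\ge\beta-\alpha-\epsilon-o(1)$, while (R3) and (R4) give
$$\frac{\Gamma_{bb}}{R\log n}\le\rho(\beta-2\alpha)+\gamma+3\sqrt\epsilon+o(1).$$
By (2), (6) and the choice of $\delta$, both bounds are at most $(1-3\delta)\xi$. Thus
$$\Gamma_{bb}\le O(n/d)+g_*(R)\,\mathbf 1\{R>R_1\}.$$
Now (14) and (15) give $\mathbb E\Gamma_{bb}\le(1-\delta_0)I(V_b;\tilde V_b)+O(n/d)$. Summing over $b$, and adding the bound from Step 2 or Step 3, proves the lemma. ∎

*Proof of Theorem 3.* Lemmas 8 and 9, together with (8), give
$$K+(1-\delta_0)J\le(1-\delta_0)J+O(n).$$
Since $J$ is finite, $K=O(n)$. ∎
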